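# The $q$-ratio constrained minimal singular value of a Gaussian matrix and the limits of stable search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $q$-ratio constrained minimal singular value (CMSV) controls the error of convex sparse recovery, and it is estimated in practice by local search on a non-convex program. We ask whether a stable search, meaning one that is Lipschitz in the matrix, can find the right value for a Gaussian matrix. Under strong undersampling we determine explicitly both the limit of the CMSV and the best value that a stable search can reach. The two agree for $q\ge2$ and differ for every $1<q<2$. In particular, there are sparsity levels at which the CMSV is exactly zero while every stable search reports a value bounded away from zero. A greedy procedure is optimal among stable searches.

## I. Introduction

Compressive sensing recovers a sparse signal $x\in\mathbb R^N$ from measurements $y=Ax+w\in\mathbb R^m$ with $m\ll N$. Extending work of Tang and Nehorai [2], Zhou and Yu [1] bounded the errors of the Basis Pursuit (BP), the Dantzig selector and the Lasso in terms of
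$$\rho_{q,s}(A)=\min_{z\ne0,\ s_q(z)\le s}\frac{\|Az\|_2}{\|z\|_q},\qquad s_q(z)=\Big(\frac{\|z\|_1}{\|z\|_q}\Big)^{q/(q-1)}.$$
They present computability as a main advantage of this measure, and evaluate it on random matrices by restarted local search with $q=1.8,2,3$. A search gives only an upper bound on a minimum, whereas a recovery guarantee needs a lower bound. It is therefore natural to ask for which $q$ a search can be asymptotically exact.

For Gaussian matrices, the order of the number of measurements needed for $\ell_q$ guarantees has been studied extensively [3], [4], and Gordon's theorem [5] bounds $\rho_{2,s}$ from below. Explicit constants are known for uniform recovery by BP [6] and for bounds on restricted isometry constants [7]. Exact limits of the latter at fixed sparsity were found recently in [8]. Maximizing the $\ell_2/\ell_1$ ratio over a subspace is hard to approximate in the worst case [9], but this says nothing about random matrices.

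The closest algorithmic results concern other models. Huang and Sellke [10] found the threshold of Lipschitz algorithms for spin glasses. For large submatrices of a Gaussian matrix, the greedy method of [11] is optimal among online algorithms [12].

### A. Contributions

The contribution has three parts. First, we find the limit of $\rho_{q,s}(A)$ for $1<q<2$ as a function of $s$. Second, we find the exact threshold of stable search, with a matching polynomial-time procedure. Third, we show that the two values differ precisely when $q<2$. As a by-product we compare the recovery conditions given by different exponents.

Several ideas are borrowed. The class of algorithms follows [10]. Counting partial vectors at every level comes from the generalized random energy model [13]. Second moments for sparse least squares appear in [14], and combining a second moment with concentration is due to Frieze [15]. The greedy step is related to [11] and [16]. Our bound on stable searches uses a Doob martingale in place of the branching overlap gap argument of [10].

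### B. Organization and Notations

Section II defines stable searches and two limit curves. Section III states the main results, Section IV applies them to recovery, and Section V concludes. The proofs are in the Appendix.

Throughout, $A$ has i.i.d. $N(0,1/m)$ entries, and
$$L=\log(N/m)\to\infty,\qquad n=\frac{m}{2L}\to\infty .$$
Thus $n=o(m)$, $\log N=o(m)$, and
$$\log\binom Nk=(c+o(1))\frac m2\quad\text{when }k/n\to c. \tag{1}$$
We write "w.h.p." for "with probability tending to one", $\|\cdot\|$ for the Euclidean norm, and $q'=q/(q-1)$. For $q<2$ we set
$$P(z)=n^{-1/2}\|z\|_1,\qquad Q(z)=n^{q/2-1}\|z\|_q^q,$$
so that $(s_q(z)/n)^{1/q'}=P(z)/Q(z)^{1/q}$. We use $P$ for every $q$.

## II. Stable Search and Two Limit Curves

**Definition 1.** A *stable search* is a sequence of maps $z:\mathbb R^{m\times N}\to\mathbb R^N$ such that
$$\|z(A)-z(B)\|\le\Lambda\|A-B\|_F,\qquad \Lambda=o(\sqrt m).$$
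Put $\sigma=\max(1,n^{1/q-1/2})$. The search *reaches level* $\rho$ if
$$\|z\|_q\ge\sigma,\qquad \|z\|_1\le\sigma s^{1/q'},\qquad \|Az\|\le\rho .$$

*Remarks.* The lowest level that any vector reaches is $\sigma\rho_{q,s}(A)$. The factor $\sigma$ makes the relevant vectors have Euclidean norm of order one. The constant $\Lambda$ may diverge, and running time is unrestricted.

Now let $1<q<2$ and $r=1/(q-1)$, so that $q'=r+1$. For $\mu>0$ and $0\le u<1$, define
$$f_\mu(u)=\Big(\frac{1-u}{(2-q)\mu}\Big)^r,\quad H_\mu(u)=\frac{1-u}{(r-1)f_\mu(u)},\quad R_\mu(u)=\frac{u}{2H_\mu(u)},\quad d\nu=\frac{(r-1)^2u\,du}{2(1-u)^2},$$
with $R_\mu(1)=0$. For $0<\beta<1$, define
$$\gamma=\beta-1-\log\beta,\quad \kappa=\frac{-\log\beta}{1-\beta},\quad a=\frac2{(r+1)\kappa-2},\quad b=(\kappa-1)a,\quad u_0=a\sqrt{\gamma/\beta}.$$
Let $\beta_q$ be the largest zero in $(0,1)$ of
$$D(\beta)=\frac{1-u_0}{1-b}-(\beta\kappa)^{1/(r-1)}.$$

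**Definition 2.** Each of the following curves consists of triples $(P_*,Q_*,R_*)$ with attached parameters $p$ and $\mu$.

The *greedy curve* has $\mu=1$, $0<p\le1$ and triples
$$\Big(\int_0^pf_\mu\,d\nu,\ \int_0^pf_\mu^q\,d\nu,\ R_\mu(p)\Big).$$

The *optimal curve* has $\mu=(1+a)/q$ and two arcs. On the first, $\beta_q\le\beta<1$, $p=u_0$, and the triple is $(\gamma,\gamma,\sqrt{\beta\gamma})$. On the second, $\beta=\beta_q$, $u_0\le p\le1$, and the triple is
$$\Big(\gamma+\int_{u_0}^pf_\mu\,d\nu,\ \gamma+\int_{u_0}^pf_\mu^q\,d\nu,\ R_\mu(p)\Big).$$

**Proposition 1.** The zero $\beta_q$ exists. Under the map
$$(P_*,Q_*,R_*)\mapsto\big(P_*^{r+1}/Q_*^r,\ R_*/Q_*^{1/q}\big),$$
the optimal and greedy curves become the graphs of continuous functions $F_q$ on $(0,t_q]$ and $G_q$ on $(0,\bar t_q]$, respectively. Each function vanishes only at its right endpoint. With $\beta=\beta_q$,
$$t_q=(1+a)^r\Big[\frac{(r+1)b}2\log\frac1\beta+\frac{r-1}{2r}(1+ru_0)\Big(\frac{1-u_0}{1-b}\Big)^r\Big], \tag{2}$$
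$$\bar t_q=\frac{2-q}2\Big(\frac q{2-q}\Big)^{1/(q-1)}.$$

We extend $F_q$ and $G_q$ by zero to the right.

## III. Random Matrices

We begin with the true value.

**Theorem 1.** Let $1<q<2$ and $s/n\to t\in(0,\infty)$. Then
$$n^{1/q-1/2}\rho_{q,s}(A)\to F_q(t)\quad\text{in probability.}$$
If $t>t_q$, then $\rho_{q,s}(A)=0$ w.h.p.

*Remarks.* On the first arc, the limit is attained by vectors whose nonzero entries are all equal. On the second, it is approached by a flat block followed by a decaying tail.

The main result identifies the value that a search can find.

**Theorem 2.** Let $1<q<2$ and $s/n\to t\in(0,\infty)$.

1) If $\rho<G_q(t)$, then every stable search reaches level $\rho$ with probability tending to zero.

2) If $\rho>G_q(t)$, then a polynomial-time procedure reaches level $\rho$ w.h.p. When $L=m^{o(1)}$, for example when $N$ is polynomial in $m$, this procedure agrees w.h.p. with a stable search.

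**Theorem 3.**

1) If $1<q<2$, then $t_q<\bar t_q$, and $F_q(t)<G_q(t)$ for all $0<t<\bar t_q$.

2) If $2\le q\le\infty$ and $s^{1/q'}/\sqrt n\to\tau\in(0,\infty)$, then $\rho_{q,s}(A)\to(1-\tau)_+$ in probability. Every higher level is reached in the sense of Theorem 2, part 2.

*Remarks.* For $t_q<t<\bar t_q$, the CMSV vanishes and no stable search detects this. Independent random initialization does not help, since the estimates depend on the search only through $\Lambda$. A bounded number of restarts does not help either. The lower bound in part 2 is a standard consequence of [5].

## IV. Recovery Results and Numerical Values

By [1, Theorem 1], BP with noise level $\varepsilon$ recovers every $k$-sparse signal with $\ell_q$ error at most $2\varepsilon/\rho_{q,2^{q'}k}(A)$. Theorem 1 evaluates this bound.

**Corollary 1.** Let $1<q<2$, $m/(kL)\to C\in(0,\infty)$ and $C_q=2^{q'+1}/t_q$. The condition $\rho_{q,2^{q'}k}(A)>0$ holds w.h.p. if $C>C_q$ and fails w.h.p. if $C<C_q$. Moreover,
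$$6<\inf_{1<q<2}C_q\le C_{12/7}<6.03 .$$

*Remarks.* At $q=2$, Theorem 3 gives the constant $8$. The restricted isometry analysis in [7] gives $37$. BP itself succeeds above $2e\approx5.44$ [6], so no exponent in $(1,2)$ gives a lossless condition.

Evaluating the formulas of Proposition 1 gives the following values. The gap in Theorem 3, although strict, is numerically small.

| $q$ | $3/2$ | $5/3$ | $12/7$ | $9/5$ |
|---|---|---|---|---|
| $t_q$ | 2.243 | 1.860 | 1.752 | 1.557 |
| $\bar t_q$ | 2.250 | 1.863 | 1.755 | 1.559 |
| $C_q$ | 7.13 | 6.08 | 6.02 | 6.11 |

## V. Conclusion

For strongly undersampled Gaussian matrices of polynomial size, stable search computes the $q$-ratio CMSV asymptotically exactly if and only if $q\ge2$. The exponents near $12/7$, which give the best recovery condition, lie on the other side of this boundary. We make no claim about all polynomial-time algorithms. In particular, we have not shown that the solvers of [1], run to convergence, are stable.

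## Appendix: Proofs

*Proof of Proposition 1.*

*Step 1: The junction.* The definitions give
$$\gamma=(\kappa-1)(1-\beta),\qquad q\mu=1+a=\tfrac{r+1}2\kappa a,\qquad (2-q)\mu=1-b=\tfrac{r-1}2\kappa a,$$
$$u_0^2+ab=\frac{ab}\beta,\qquad \frac{1-u_0}{1-b}=1-\frac{2(\sqrt{\gamma/\beta}+1-\kappa)}{(r-1)\kappa}.$$
Hence $D(1-\epsilon)=(\frac32-\sqrt2)\epsilon/(r-1)+O(\epsilon^2)$, while $D\to-\infty$ as $\beta\to0$. So $\beta_q$ exists and $D\ge0$ on $[\beta_q,1)$. On that interval $u_0<1$. Also $u_0>b$, because $\beta\kappa<1$.

Put $\tilde H(u)=(u^2+ab)/(2b)$. The ratio $\tilde H/H_\mu$ equals $1$ at $u=b$ and tends to $0$ as $u\to1$. Its derivative has the sign of $-(u-b)(u-b')$, where $b'=2/(r+1)-b$. At $u_0$ the ratio equals
$$\frac1{\beta\kappa}\Big(\frac{1-u_0}{1-b}\Big)^{r-1}\ge1,$$
with equality when $D(\beta)=0$. This forces $b'>b$. Therefore
$$b<1/q',\qquad \tilde H>H_\mu\text{ on }[0,b),\qquad \tilde H\ge H_\mu\text{ on }[0,u_0]. \tag{3}$$
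If $D(\beta)=0$, then also $\tilde H\le H_\mu$ on $[u_0,1)$, and $R_\mu(u_0)=u_0/(2\tilde H(u_0))=\sqrt{\beta\gamma}$. Thus the two arcs meet.

*Step 2: Identities along the curves.* Differentiation shows that
$$H_\mu(u)=\max_{x>0}\big[\mu x^{q-2}-(1-u)/x\big], \tag{4}$$
with the maximum at $x=f_\mu(u)$, and that $H_\mu'=1/f_\mu$. It also gives
$$dR_\mu=\Big(\frac{f_\mu^2}{2R_\mu}-f_\mu\Big)d\nu,\qquad u\,dR_\mu=(\mu f_\mu^q-f_\mu)\,d\nu,\qquad (q-1)\mu f_\mu^q\,d\nu=R_\mu\,du. \tag{5}$$

Set $H=H_\mu$ on the greedy curve and $H=\max(\tilde H,H_\mu)$ on the optimal curve. Let $I=\int_0^pu/(2H)\,du$. We claim that
$$P_*+pR_*=q\mu Q_*=q'I.$$
On the first arc $I=\frac b2\log(1/\beta)$, and all three terms equal $(1+a)\gamma$. On the other arcs the three terms start out equal and have equal derivatives in $p$, by (5).

With $t=P_*^{r+1}/Q_*^r$, it follows that
$$t^{1/q'}+p\,\frac{R_*}{Q_*^{1/q}}=\Gamma:=(q'I)^{1/q'}(q\mu)^{1/q}. \tag{6}$$
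When $H=H_\mu$, the number $\Gamma$ does not depend on $\mu$ and equals
$$\bar\Gamma(p)=\big(\bar t_q\,[1-(1-p)^r(1+rp)]\big)^{1/q'}.$$
By (3), every point of the optimal curve satisfies
$$\Gamma<\bar\Gamma(p). \tag{7}$$

Both curves start at $t=0$. On the first arc, $t=\gamma$ is strictly monotone. On the other arcs $Q_*\ge f_\mu(p)^{q-1}P_*$, since $f_\mu$ decreases and, on the optimal curve, $f_\mu(u_0)<1$. Hence
$$\frac{d\log t}{d\nu}=\frac{(r+1)f_\mu}{P_*}-\frac{rf_\mu^q}{Q_*}>0.$$
Finally, (6) at $p=1$ gives the endpoint formulas. ∎

The two lower bounds share the next two lemmas.

**Lemma 1.** Fix $K,\delta>0$, and let $B$ consist of $\tau m$ prescribed rows of $A$. Each of the following holds with probability at least $1-e^{-cm}$ for large $m$, uniformly in $0\le\tau\le1$.

(a) For a prescribed set $T$ with $|T|\le Kn$,
$$\big|\|Bz\|-\sqrt\tau\|z\|\big|\le P(z_{T^c})+\delta\|z\|\quad\text{for all }z. \tag{8}$$

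(b) For every $T$ with $|T|\le Kn$, there is a matrix $E_T$ with $\|E_T\|_F^2\le K+1$ such that $B-E_T$ satisfies (8).

*Proof.* For a standard Gaussian vector $g$ and a unit vector $z$,
$$\langle g,z\rangle\le\sqrt m\,P(z_{T^c})+\|g_T\|+\|(|g|-\sqrt{2L})_+\|.$$
The last two terms have mean $o(\sqrt m)$. So the set $\{\|z\|=1,\ P(z_{T^c})\le\vartheta\}$ has Gaussian width at most $\sqrt m(\vartheta+o(1))$.

By Gordon's theorem [5], the expected minimum and maximum of $\sqrt m\|Bz\|$ over a subset of the sphere differ from $\sqrt{\tau m}$ by at most its width plus one. Apply this and Gaussian concentration to all multiples $\vartheta$ of $\delta/3$ up to $\sqrt N+\delta$. There are $e^{o(m)}$ of them, so (a) follows.

The matrices satisfying (8) form a closed set of probability at least $1/2$. By Gaussian isoperimetry, $B$ is farther than $\sqrt{K+1}$ from this set with probability at most $e^{-(K+1)m/2}$. A union bound over $T$, using (1), proves (b). ∎

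In particular, with exponentially high probability,
$$(1-\delta)\|z\|-P(z)\le\|Az\|\le P(z)+2\|z\|\quad\text{for all }z. \tag{9}$$

**Lemma 2.** Let $0<p\le1$, and let $H$ be continuous on $[0,p)$ with a positive lower bound. Suppose that nonnegative numbers satisfy $R_0=0$ and
$$R_j^2\ge R_{j-1}^2-2R_{j-1}g_j+v_j-e_j\quad(1\le j\le J),\qquad \sum_jv_j=\int_0^p\frac{u\,du}{2H^2}.$$
Define $p_j$ by $\int_0^{p_j}u/(2H^2)\,du=v_1+\dots+v_j$. Then, with $I=\int_0^pu/(2H)\,du$,
$$pR_J+\Big(\sum_j(e_j+g_j^2)\Big)^{1/2}\ge2I-\sum_jp_{j-1}g_j.$$

*Proof.* Put $S_j^2=R_j^2+\sum_{i\le j}(e_i+g_i^2)$. Since $S_{j-1}\ge R_{j-1}$, we have $S_j^2\ge(S_{j-1}-g_j)^2+v_j$. Two applications of Cauchy–Schwarz give
$$p_jS_j-p_{j-1}(S_{j-1}-g_j)\ge\sqrt{(p_j^2-p_{j-1}^2)v_j}\ge\int_{p_{j-1}}^{p_j}\frac{u\,du}H.$$
Now sum over $j$. ∎

The upper bounds come from the following construction.

**Lemma 3.** Fix $\eta>0$ and a point with $p<1$ on either curve. W.h.p. there is a vector $z$, supported on the first $2N/3$ coordinates, such that $(P(z),Q(z),\|Az\|)$ is within $\eta$ of $(P_*,Q_*,R_*)$. For the greedy curve, $z$ is computable in polynomial time, and it agrees w.h.p. with a stable search if $L=m^{o(1)}$.

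*Proof. Step 1: A flat block.* Split the first $N/3$ columns into $k=\lceil\gamma n\rceil$ groups of equal size $M$, discarding any remainder. Then $k\log M=\gamma m/2+o(m)$. Let $Z$ count the sets $S$ with one index from each group such that $\|A1_S\|^2\le\beta k$. Cramér's theorem gives $\log\mathbb EZ=o(m)$.

Suppose two such sets share $\omega k$ indices. Put $x=(1-\omega)/(1+\omega)$ and $\lambda=1/\beta-1$. Standard normal variables $X,X'$ with correlation $\omega$ satisfy
$$\mathbb E\exp\Big(-\frac{\lambda(X^2+X'^2)}{2(1+\omega)}\Big)=[(1+\lambda)(1+\lambda x)]^{-1/2}.$$
By Chernoff's bound, both sets are counted with probability at most $e^{-m(\gamma+\phi(x))/2}$, where
$$\phi(x)=\log(1+\lambda x)-(1-\beta)x.$$
Here $\phi(0)=0$ and $\phi(1)=\gamma$. Moreover, $\phi'(x)/(1-x)=\lambda^2/((1+\lambda)(1+\lambda x))$ is decreasing. So $\phi$ is a concave function of $x(2-x)$, and
$$\phi(x)\ge\gamma x(2-x)\ge\frac{2\gamma x}{1+x}=\gamma(1-\omega).$$
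Consequently,
$$\mathbb EZ^2\le\sum_j\binom kjM^{2k-j}e^{-(2-j/k)\gamma m/2}\le e^{o(m)},$$
and $\mathbb P(Z>0)\ge e^{-o(m)}$.

The variable $\min_S\|A1_S\|/\sqrt k$ is $1$-Lipschitz in $A$. By concentration it is at most $\sqrt\beta+o(1)$ w.h.p. A union bound gives the matching lower bound. Thus $z=1_S/\sqrt n$ realizes the first arc.

*Step 2: A greedy step.* Suppose $\|Az\|\to R>0$ in probability, and put $\theta=Az/\|Az\|$. Take $N'\asymp N$ columns $a_i$ that have not yet been inspected. The variables $g_i=-\sqrt m\langle a_i,\theta\rangle$ are independent standard normals.

Given constants $f,h>0$, choose $\lambda$ with $N'\,\mathbb P(g_1>\lambda)=hn$, so that $\lambda\sim\sqrt{2L}$. Set
$$w_i=fn^{-1/2}\min\{1,L(g_i-\lambda)_+\}.$$
W.h.p. $(h+o(1))n$ of the $g_i$ exceed $\lambda$, only $o(n)$ lie in $(\lambda,\lambda+1/L)$, and $\sum_i(g_i-\lambda)_+=o(n)$. Hence, in probability,
$$P(w)\to fh,\qquad Q(w)\to f^qh,\qquad \|w\|^2\to f^2h,\qquad \langle\theta,Aw\rangle\to-fh.$$
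Given $\theta$, the components of the $a_i$ orthogonal to $\theta$ are independent of $w$. Therefore
$$\|A(z+w)\|^2\to(R-fh)^2+f^2h. \tag{10}$$

*Step 3: Following the curve.* Up to an error $O(h^2)$, (10) is an Euler step of $\nu$-length $h$ for the first equation in (5). On compact subintervals of $(0,1)$ the solution $R_\mu$ stays positive, so the scheme converges. A fixed number of steps, on disjoint parts of the second third of the columns, therefore achieves accuracy $\eta$.

For the second arc, start from Step 1. For the greedy curve, start from $R_\mu(u)e_1$ with $u>0$ small. This single entry contributes $o(1)$ to $P$ and $Q$.

*Step 4: Stability.* For a large constant $C$, w.h.p. (9) holds, all iterates are $Cn$-sparse, and all residuals have norm at least $1/C$. For two matrices $A,B$ with these properties, the outputs differ on at most $2Cn$ coordinates. By (9), the corresponding submatrices have bounded operator norm. Each step therefore satisfies
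$$\|w(A)-w(B)\|\le C'L^{3/2}\big(\|z(A)-z(B)\|+\|A-B\|_F\big).$$
So the procedure is $L^{O(1)}$-Lipschitz on this set of matrices. Kirszbraun's theorem extends it to all matrices with the same constant. ∎

*Proof of Theorem 1.* Fix a point of the optimal curve, with its $H$, $I$ and $\Gamma$. We show that, for each $\eta>0$, w.h.p.
$$P(z)+p\|Az\|\ge(\Gamma-\eta)Q(z)^{1/q}\quad\text{for all }z. \tag{11}$$

*Step 1: A concave minorant.* Let $\Phi(x)=\sqrt x-\mu x^{1-q/2}$. It is convex up to $x_0=(q(1-b))^{2r}$ and concave afterwards, and $x_0>1$ by (3). Its tangent at $1$ is $(bx-a)/2$. This tangent lies below $\Phi$ on an interval that extends from $0$ beyond $x_0$. Hence
$$\psi(x)=\min\{(bx-a)/2,\ \Phi(x)\}$$
is concave on $[0,\infty)$. It tends to infinity, so it is nondecreasing. By (4),
$$\sup_{\alpha\ge0}\,[u\alpha-\psi(\alpha^2)]=\max(\tilde H(u),H_\mu(u))=H(u). \tag{12}$$

*Step 2: Counting partial vectors.* Fix $K$, and then a small $h>0$. Put
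$$\ell=\lceil(1-h)hn\rceil,\qquad J=\Big\lceil\frac K{(1-h)h}\Big\rceil,\qquad V=\int_0^p\frac{u\,du}{2H^2}.$$
Take an $h$-net, of size $e^{O(n)}$, of the sphere of radius $\sqrt V$ in $\mathbb R^{J\ell}$. Embed it in every coordinate subspace of dimension $J\ell$, preserving the order of the indices.

Split each resulting vector into blocks $z_1,\dots,z_J$ of size $\ell$ by decreasing magnitude, breaking ties by index and omitting zero blocks. The numbers $v_j=\|z_j\|^2$ are nonincreasing. The sequence $(z_1,\dots,z_j)$ is determined by a net point and a set of $j\ell$ positions. By (1), there are at most $e^{(1-h)jhm/2+o(m)}$ such sequences.

Write $A(z_1+\dots+z_j)=R_j\theta_j$ with $\|\theta_j\|=1$, where $\theta_0$ is any fixed unit vector. Put $\xi_j=|\langle\theta_{j-1},Az_j\rangle|/\sqrt{v_j}$. For a fixed sequence, $m\sum_{i\le j}\xi_i^2$ has the $\chi_j^2$ law. A union bound shows that w.h.p., for every net vector and every $j$,
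$$\sum_{i\le j}\xi_i^2\le jh.$$
Summation by parts then gives
$$\sum_jc_j(\xi_j^2-h)\le0\quad\text{for every nonincreasing sequence }c_j\ge0. \tag{13}$$

*Step 3: Sparse vectors.* By (9), $\|Az_j\|^2\ge(1-4\sqrt h)v_j$. So Lemma 2 applies with $g_j=\sqrt{v_j}\,\xi_j$ and $e_j=4\sqrt h\,v_j$. By (13), $\sum g_j^2\le hV$.

Use (12) with $\alpha=\xi_j/\sqrt{v_j}$, integrate over $[p_{j-1},p_j]$ against $u\,du/(2H^2)$, and sum. This gives the first inequality in
$$\sum_jp_{j-1}g_j\le I+\sum_jv_j\psi(\xi_j^2/v_j)\le I+\sum_jv_j\psi(h/v_j).$$
The second follows from concavity and (13) with $c_j=\psi'_+(h/v_j)$.

Since $\psi\le\Phi$, the last sum is at most $\sum\sqrt{hv_j}-\mu\sum h^{1-q/2}v_j^{q/2}$. The bound $\|z_j\|\le\|z_{j-1}\|_1/\sqrt\ell$ and Hölder's inequality give
$$\sum_j\sqrt{hv_j}\le\sqrt{hV}+\frac{P(z)}{\sqrt{1-h}},\qquad \sum_jh^{1-q/2}v_j^{q/2}\ge Q(z).$$
Therefore
$$P(z)+p\|Az\|\ge I-O(h^{1/4})+\mu Q(z).$$
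By (9), this extends from the net to all $Kn$-sparse vectors of norm $\sqrt V$. Young's inequality and homogeneity yield (11) for all $Kn$-sparse vectors.

*Step 4: All vectors.* Write $z=z'+w$, where $z'$ keeps the $\lceil Kn\rceil$ largest entries. Then
$$\|w\|\le K^{-1/2}P(z),\qquad Q(w)^{1/q}\le K^{-1/q'}P(z).$$
By (9) and $p\le1$,
$$P(z')+p\|Az'\|\le(1+2K^{-1/2})P(z)+p\|Az\|.$$
Taking $K$ large proves (11). Together with (6), this gives the lower bound in the theorem. Lemma 3 and the continuity of $F_q$ give the upper bound.

*Step 5: Exact vanishing.* We use the Gaussian quotient property [3, Theorem 11.19] for the last third of the columns. It states that w.h.p. every $y$ equals $Aw$ for some $w$ supported there with $P(w)\le C\|y\|$, where $C$ is absolute.

Take $z$ from Lemma 3 on the second arc, with $p$ near $1$ and $\eta$ small, and cancel $Az$ in this way. Then $P$ increases arbitrarily little and $Q$ does not decrease. For any $t>t_q$, this gives a kernel vector with $s_q\le s$. ∎

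*Proof of Theorem 2.* For part 2, choose a point of the greedy curve with abscissa $t'<\min(t,\bar t_q)$ and $G_q(t')<\rho$. Then multiply the vector from Lemma 3 by $(Q_*-\eta)^{-1/q}$, with $\eta$ small.

For part 1, (9) shows that w.h.p. any successful output lies in the convex set $\mathcal K=\{P(z)\le C_0,\ \|z\|\le C_0\}$, for a suitable constant $C_0$. After projecting, we may assume that the output always lies in $\mathcal K$. We prove that, for all $p\in(0,1]$ and $\eta>0$, w.h.p.
$$P(z)+p\|Az\|\ge\bar\Gamma(p)Q(z)^{1/q}-\eta. \tag{14}$$
By (6), this implies part 1. Since $Q$ is bounded on $\mathcal K$, continuity allows us to assume $p<1$.

Below, constants $C$ depend only on $C_0$ and $q$. The exceptional events in Lemma 1 contribute $o(1)$ to all expectations, because $\mathbb E\|A\|_F^4=e^{o(m)}$. We repeatedly use the Gaussian Poincaré inequality: a real $\Lambda$-Lipschitz function of $A$ has variance at most $\Lambda^2/m$.

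*Step 1: Revealing the output gradually.* Fix a small $h>0$, and put $\epsilon=h^3$ and $K=C_0/\epsilon$. Reveal the entries of $A$ one at a time, row by row, and let $\mathcal F_i$ be the resulting filtration. Define $c^{(i)}$ by applying the soft threshold
$$x\mapsto\operatorname{sign}(x)\,(|x|-\epsilon/\sqrt n)_+$$
to each coordinate of $\mathbb E[z\mid\mathcal F_i]$.

Then $c^{(i)}$ lies in $\mathcal K$, is $Kn$-sparse, and is $\Lambda$-Lipschitz in $A$. In particular, $P(c^{(i)})$ is $\sqrt{2K}\Lambda$-Lipschitz. The absolute value of each coordinate is a submartingale, and $\mathbb E\|c^{(i)}-c^{(i-1)}\|^2\le\Lambda^2/m$.

Thus the three sequences $\mathbb EP(c^{(i)})$, $\mathbb E\|c^{(i)}\|^2$ and $i/(mN)$ are nondecreasing and bounded, with increments $o(1)$. Choose deterministic times $0=i_1<\dots<i_J=mN$, with $J\le C/h$, between which each sequence grows by at most $h$.

Write $c_j=c^{(i_j)}$ and $c_0=0$. Let $B_j$ consist of the $\tau_jm$ rows fully revealed at time $i_j$. Define
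$$\Delta_j=\mathbb EP(c_j)-\mathbb EP(c_{j-1}),\qquad v_j=\mathbb E\|c_j\|^2-\mathbb E\|c_{j-1}\|^2,$$
$$R_j^2=\mathbb E\|B_jc_j\|^2+(1-\tau_j)\,\mathbb E\|c_j\|^2.$$
Then $R_1^2=v_1$, $R_J^2=\mathbb E\|Ac_J\|^2$, and $R_j\le C$ by (9).

*Step 2: Drift and fluctuation.* Fix $j\ge2$. Let $\mathcal F=\mathcal F_{i_{j-1}}$ and $T=\operatorname{supp}c_{j-1}$. Write
$$c_j=c_{j-1}+d+w,\qquad d=\mathbb E[c_j\mid\mathcal F]-c_{j-1},\qquad \mathbb E[w\mid\mathcal F]=0.$$
The soft threshold is the difference of two convex functions whose sum is its absolute value. Jensen's inequality therefore gives
$$P(d)\le\mathbb E[P(c_j)\mid\mathcal F]-P(c_{j-1}).$$
The right side has mean $\Delta_j$ and variance $o(1)$.

The threshold moves each entry by at most $\epsilon/\sqrt n$, so $\|d\|_\infty\le2\epsilon/\sqrt n$. Hence $\|d\|\le C\sqrt\epsilon$ and $|\mathbb E\|w\|^2-v_j|\le C\sqrt\epsilon$. The submartingale property on $T$ gives
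$$\mathbb EP((c_j)_{T^c})\le\Delta_j,\qquad \mathbb EP(w_{T^c})\le2\Delta_j. \tag{15}$$

*Step 3: The recursion.* We estimate three contributions to $R_j^2$, for large $m$.

(a) *Drift on the old rows.* By (9), $(\mathbb E\|B_{j-1}d\|^2)^{1/2}\le\Delta_j+C\sqrt\epsilon$. Thus
$$\mathbb E\|B_{j-1}(c_{j-1}+d)\|^2\ge\mathbb E\|B_{j-1}c_{j-1}\|^2-2R_{j-1}\Delta_j-C\sqrt\epsilon.$$

(b) *Fluctuation on the old rows.* The set $T$ depends on these rows, so we use Lemma 1(b), with $\delta=\epsilon$ and an $\mathcal F$-measurable choice of $E_T$. It gives
$$\|B_{j-1}w\|^2\ge\tau_{j-1}\|w\|^2-2\|w\|\big(P(w_{T^c})+\epsilon\|w\|+\|E_Tw\|\big).$$
The conditional Poincaré inequality, applied to each row of $E_T$, yields
$$\mathbb E[\|E_Tw\|^2\mid\mathcal F]\le(K+1)\Lambda^2/m=o(1).$$
Also, $\|w\|$ has mean at most $C\sqrt h$ and variance $o(1)$. By (15),
$$\mathbb E\|B_{j-1}w\|^2\ge\tau_{j-1}v_j-C\sqrt h\,\Delta_j-C\sqrt\epsilon.$$

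(c) *The new rows.* Drop the at most one row that is partly revealed in $\mathcal F$. The remaining new rows $B'$ are independent of $T$, and there are at most $hm+1$ of them. Lemma 1(a), applied conditionally, and (15) give
$$\mathbb E\|B'c_j\|^2\ge(\tau_j-\tau_{j-1})\,\mathbb E\|c_j\|^2-C\sqrt h\,\Delta_j-C\sqrt\epsilon.$$

The cross term between (a) and (b) has mean zero. Adding the three estimates, we obtain
$$R_j^2\ge R_{j-1}^2-2R_{j-1}\Delta_j+v_j-C(\sqrt h\,\Delta_j+\sqrt\epsilon).$$
The error terms sum to at most $C\sqrt h$, and $\sum_{j\ge2}\Delta_j^2\le Ch$.

If $\mathbb E\|c_J\|^2=0$, then (18) below is trivial. Otherwise choose $\mu$ so that $\int_0^pu/(2H_\mu^2)\,du=\mathbb E\|c_J\|^2$. Apply Lemma 2 with $H=H_\mu$, $g_1=e_1=0$, and $g_j=\Delta_j$ for $j\ge2$. Since $p_0=0$,
$$pR_J+Ch^{1/4}\ge2I-\sum_jp_{j-1}\Delta_j. \tag{16}$$

*Step 4: The growth of $Q$.* For $x\ge0$, put $\varphi_u(x)=(1-u)x+H_\mu(u)x^2$. By (4), $\varphi_u(x)\ge\mu x^q$, with tangency at $f_\mu(u)$. Define
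$$U_u(x)=\begin{cases}\varphi_u(x),&x\le f_\mu(u),\\ \mu x^q,&x>f_\mu(u).\end{cases}$$
This function is nonincreasing in $u$, because $f_\mu$ decreases and $\partial_u\varphi_u(x)=x^2/f_\mu(u)-x$.

Moreover, $\varphi_u-U_u$ is convex and nondecreasing in $x$. Indeed, the second derivative of $\varphi_u(x)-\mu x^q$ is increasing, and it is nonnegative at the minimum point $f_\mu(u)$.

Let $\mathcal U_u(c)=n^{-1}\sum_l\mathbb E\,U_u(\sqrt n|c_l|)$, where $l$ runs over the coordinates. The submartingale property, applied to $\varphi_{p_{j-1}}-U_{p_{j-1}}$, and the monotonicity in $u$ give
$$\mathcal U_{p_j}(c_j)-\mathcal U_{p_{j-1}}(c_{j-1})\le(1-p_{j-1})\Delta_j+H_\mu(p_{j-1})v_j.$$
Since $H_\mu$ increases, $\sum_jH_\mu(p_{j-1})v_j\le I$. Summing over $j$, we get
$$\mu\,\mathbb EQ(c_J)\le\mathbb EP(c_J)-\sum_jp_{j-1}\Delta_j+I. \tag{17}$$
By (16), (17) and Young's inequality,
$$\mathbb EP(c_J)+pR_J+Ch^{1/4}\ge I+\mu\,\mathbb EQ(c_J)\ge\bar\Gamma(p)\,(\mathbb EQ(c_J))^{1/q}. \tag{18}$$

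*Step 5: Returning to $z$.* Since $c_J$ is $Kn$-sparse, $P(c_J)$ and $Q(c_J)^{1/q}$ are $o(\sqrt m)$-Lipschitz. So is $\|Ac_J\|$ on the event (9), from which it has a bounded Lipschitz extension. All three therefore have variance $o(1)$. Thus (18) holds w.h.p. for the random quantities themselves, up to an error $o(1)$.

Finally, $c_J$ is the soft threshold of $z$. The remainder $w=z-c_J$ satisfies
$$P(z)=P(c_J)+P(w),\qquad \|w\|^2\le C\epsilon,\qquad Q(w)\le C\epsilon^{q-1}.$$
By (9), $\|Ac_J\|\le\|Az\|+P(w)+C\sqrt\epsilon$. Taking $h$ small proves (14). ∎

*Proof of Theorem 3.* 1) Take $N=m^2$ and apply (14) to the searches from Theorem 2, part 2. This gives the deterministic inequality
$$\bar\Gamma(p)\le t^{1/q'}+pG_q(t)\qquad(t>0,\ 0<p\le1).$$
For $t\le t_q$, take the corresponding point of the optimal curve. By (6) and (7),
$$t^{1/q'}+pF_q(t)=\Gamma<\bar\Gamma(p)\le t^{1/q'}+pG_q(t).$$
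At $p=1$, (7) says that $t_q<\bar t_q$. Between these two values, $F_q=0<G_q$.

2) The lower bound follows from (9) and $\|z\|\ge\|z\|_q$. For the upper bound, start from $e_1$ and make one greedy step with $fh=\tau'<\min(\tau,1)$. Then $\|z\|_q\ge1$ and $P(z)\to\tau'$, and (10) gives $\|Az\|^2\to(1-\tau')^2+f\tau'$. Choose $f$ small and $\tau'$ near $\min(\tau,1)$. Stability follows as in Lemma 3. ∎

*Proof of Corollary 1.* The threshold is Theorem 1 with $t=2^{q'+1}/C$.

By Theorem 3, $C_q>e^{\phi(r)}$, where $\phi(r)=\log(2^{r+2}/\bar t_q)$. We have
$$\phi'(r)=\log\frac{2(r-1)}{r+1}+\frac1r+\frac1{r+1},\qquad \phi''(r)=\frac2{r^2-1}-\frac1{r^2}-\frac1{(r+1)^2}>0.$$
Also $\phi'(4/3)<0<\phi'(7/5)<0.033$, and $e^{\phi(7/5)}=28/3^{7/5}>6.014$. By convexity, $e^\phi>6.014\,e^{-0.033/15}>6$.

For $q=12/7$, direct evaluation gives $D(0.784)<0<D(0.785)$, and the expression (2) lies between $1.752$ and $1.753$ on this interval. The arguments for the second arc used only $D(\beta)=0$. Hence every zero of $D$ yields the threshold at which the CMSV vanishes, and so gives the same value in (2). Therefore $C_{12/7}<2^{17/5}/1.752<6.03$. ∎
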